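\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ex}[1]{\mathsf E\left[#1\right]}

\title{A Short Proof of the Convergence Rate of Drift Parameter Estimators for a Discretely Observed Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mishura, Ral'chenko, Seleznev and Shevchenko introduced two estimators of $\theta$ from discrete observations of the equation $dX_t=\theta a(X_t)\,dt+b(X_t)\,dB^H_t$, $H>1/2$, and showed that they converge almost surely at an explicit rate. We give a short proof of this result under the same assumptions. It rests on Taylor's formula for the Lamperti transform and on Minkowski's inequality, and it needs neither fractional calculus nor bounds for suprema of Gaussian processes. The same argument removes the loss in the exponent of the rate and gives an exponential moment for the random constant.
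\end{abstract}

\section*{Introduction}

Let $B^H$ be a fractional Brownian motion (fBm) with Hurst index $H$, that is, a continuous centered Gaussian process with $B^H_0=0$ and $\ex{(B^H_t-B^H_s)^2}=|t-s|^{2H}$. When $H>1/2$, the correlations of its increments are positive and decay slowly. This makes equations driven by $B^H$ a standard model for data with long memory.

Most work on estimating the drift of such equations concerns additive noise. Likelihood methods are developed in \cite{KLB,TV}. Estimators built from discrete observations of an ergodic solution are studied in \cite{NT,PTV}. For multiplicative noise and a continuously observed path, see \cite{KMM}. The book \cite{KMR} and the survey \cite{ABP} give an overview of the field.

Mishura, Ral'chenko, Seleznev and Shevchenko \cite{MRSS} treat multiplicative noise, with the solution observed on $[0,2^n]$ at step $2^{-n}$. Their main result \cite[Theorem 3]{MRSS} concerns an estimator $\hat\theta_n^{(1)}$, recalled in Section~\ref{sec:estim}. It states that for $\beta\in(1/2,H)$ and $\gamma>1/2$, almost surely
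\begin{equation}\label{original}
\big|\hat\theta_n^{(1)}-\theta\big|\le \eta\, n^{\kappa+\gamma}2^{-\rho n},
\qquad \kappa=\gamma/\beta,\quad \rho=(1-H)\wedge(2\beta-1),
\end{equation}
where the random variable $\eta$ has moments of all orders. Their proof controls all observation intervals at once, path by path. It first bounds the fractional derivative of $B^H$ on the whole half-line, using the modulus of continuity, self-similarity and Fernique's theorem. It then derives a H\"older bound for the solution by cutting time into pieces of random length. Finally, it estimates the discretization error of the stochastic integral by fractional calculus. We know of no other proof of \eqref{original}.

This note shows that all three steps can be dropped. The estimator is a ratio of weighted sums, and its numerator is made of the quantities $(X_t-X_s)/b(X_s)$. Up to an error of order $(X_t-X_s)^2$, these are the increments of $F(X)$, where $F'=1/b$. The process $F(X)$ is an fBm plus a bounded drift, so no stochastic integral remains to be estimated. Moreover, the errors enter only through a weighted average. It is therefore enough to bound each of them in $L^p$, and no supremum over time appears. We obtain \eqref{original} for both estimators of \cite{MRSS}, with $\rho$ replaced by $(1-H)\wedge(2H-1)$. This exponent was announced without proof in \cite[Remark 1]{MRSS}.

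The tools are classical, and our contribution is their application to this theorem. The map $F$ is the Lamperti transform \cite{Lam}. The work closest in method is that of Neuenkirch \cite{Neu}, who analyzes numerical schemes on a fixed interval and uses $F$ and its Taylor expansion to avoid moment estimates for pathwise integrals. The exponent $2H-1$ is familiar from the Euler scheme \cite{NN}. The process $\int dX/b(X)$ also underlies the continuous-time estimators of \cite{KMM}. Passing from $L^p$ rates to almost sure rates by summation is a standard device, see \cite{KN}; in \cite{MRSS} it is applied to the Gaussian part of the error.

Section~\ref{sec:prelim} contains one estimate for the fBm and one for the solution. Section~\ref{sec:estim} proves the convergence theorems. Section~\ref{sec:example} tests their sharpness on an explicit example.

\section{Preliminaries}\label{sec:prelim}

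Fix $H\in(1/2,1)$ and $\beta\in(1/2,H)$. Almost every path of $B^H$ is $\beta$-H\"older on compact intervals, and integrals with respect to $B^H$ are taken path by path. We use only the basic property of such integrals, due to Young \cite{Young}. If $f$ and $\varphi$ are $\beta$-H\"older on a compact interval, then the Riemann--Stieltjes integral $\int f\,d\varphi$ exists and, uniformly over $s<t$ in that interval,
\begin{equation}\label{young}
\int_s^t f\,d\varphi=f(s)\big(\varphi(t)-\varphi(s)\big)+O\big((t-s)^{2\beta}\big).
\end{equation}
For such functions this integral equals the generalized Lebesgue--Stieltjes integral used in \cite{MRSS}; see \cite[Theorem 4.2.1]{Zahle}.

We write $\norm{\cdot}_p$ for the norm in $L^p(\Omega)$. Recall that $\norm{Z}_p\le\sqrt p\,\norm{Z}_2$ for a centered Gaussian variable $Z$ and $p\ge1$. Given a step $h>0$ and a process $Y$, put $\Delta_kY=Y_{kh}-Y_{(k-1)h}$. The letter $C$ stands for non-random constants that depend only on $H$ and on the numbers $\theta,K,L,M$ introduced below.

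\subsection{Estimate for weighted increments of fractional Brownian motion}

Up to the constant, the next bound is a consequence of the inequality of M\'emin, Mishura and Valkeila \cite{MMV}. We prove it directly by Schur's row-sum argument.

\begin{lemma}\label{lem:fbm}
For any $h>0$, $N\ge1$ and real numbers $w_1,\dots,w_N$,
$$
\bigg\lVert\sum_{k=1}^N w_k\Delta_kB^H\bigg\rVert_2^2\le 2(Nh)^{2H}\cdot\frac1N\sum_{k=1}^Nw_k^2 .
$$
\end{lemma}

\begin{proof}
We have $\ex{\Delta_jB^H\Delta_kB^H}=h^{2H}c_{j-k}$, where
$$
c_i=\tfrac12\big(|i+1|^{2H}-2|i|^{2H}+|i-1|^{2H}\big)\ge0
$$
by convexity of $|x|^{2H}$. These second differences telescope:
$$
\sum_{|i|<N}c_i=N^{2H}-(N-1)^{2H}\le2N^{2H-1}.
$$
Since $w_jw_k\le(w_j^2+w_k^2)/2$, it follows that $\sum_{j,k}w_jw_kc_{j-k}\le2N^{2H-1}\sum_kw_k^2$.
\end{proof}

\subsection{Estimate for increments of the solution}

Let $\theta\in\R$, let $X_0$ be non-random, and consider the equation
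\begin{equation}\label{sde}
X_t=X_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dB^H_s,\qquad t\ge0 .
\end{equation}
Our standing assumptions are those of \cite{MRSS}. For some $K,L,M>0$ and all $x,y\in\R$:
\begin{enumerate}[(A)]
\item $|a(x)|+|b(x)|\le K$;
\item $|a(x)-a(y)|+|b(x)-b(y)|\le L|x-y|$;
\item $b'$ exists and is locally H\"older of some order $\delta\in(1/H-1,1]$;
\item $|a(x)|\ge M$ and $|b(x)|\ge M$.
\end{enumerate}
Under (A)--(C), equation \eqref{sde} has a unique solution whose paths are locally H\"older of every order below $H$ \cite{Lyons,NR}. This is our only use of (C), and we need no bound on the H\"older norms.

Put
$$
F(x)=\int_0^x\frac{dy}{b(y)},\qquad g(x)=\frac{a(x)}{b(x)} .
$$
The functions $a$ and $b$ are continuous and never vanish, so each has constant sign. Hence $g$ has constant sign. By (A), (B) and (D), we have $M/K\le|g|\le K/M$ and $|F'|\ge1/K$, and both $g$ and $F'=1/b$ are Lipschitz. The mean value theorem therefore gives
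\begin{equation}\label{taylor}
|y-x|\le K|F(y)-F(x)|,\qquad
\abs{F(y)-F(x)-\frac{y-x}{b(x)}}\le C(y-x)^2 .
\end{equation}

\begin{lemma}\label{lem:sol}
Almost surely, for all $0\le s<t$,
\begin{equation}\label{lamperti}
F(X_t)-F(X_s)=\theta\int_s^tg(X_u)\,du+B^H_t-B^H_s .
\end{equation}
Consequently, for $p\ge1$ and $0\le s<t\le s+1$,
\begin{equation}\label{incr}
\norm{X_t-X_s}_p\le C\sqrt p\,(t-s)^H .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{lamperti} is the usual chain rule, which we verify for completeness. Fix a path and a compact time interval; the constants in $O(\cdot)$ may depend on both. The functions $a(X)$, $b(X)$ and $g(X)$ are $\beta$-H\"older there. By \eqref{young} and \eqref{sde},
$$
X_t-X_s=\theta a(X_s)(t-s)+b(X_s)(B^H_t-B^H_s)+O\big((t-s)^{2\beta}\big).
$$
Divide by $b(X_s)$ and apply the second inequality in \eqref{taylor}. This shows that the function $t\mapsto F(X_t)-\theta\int_0^tg(X_u)\,du-B^H_t$ has increments $O((t-s)^{2\beta})$. As $2\beta>1$, its derivative vanishes, which proves \eqref{lamperti}.

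Now \eqref{lamperti} and the first inequality in \eqref{taylor} give $|X_t-X_s|\le C(t-s)+K|B^H_t-B^H_s|$. Taking $L^p$ norms yields \eqref{incr}.
\end{proof}

\section{Drift parameter estimation}\label{sec:estim}

Let $\theta\in\R$ be the true value of the parameter in \eqref{sde}. For $n\ge1$, the solution is observed at the times $t_k=kh$, $0\le k\le2^{2n}$, where $h=2^{-n}$. We put
$$
N=2^{2n}-1,\qquad T=Nh\ge2^{n-1},\qquad \tau=(1-H)\wedge(2H-1),
$$
and suppress the dependence on $n$. Sums over $k$ run from $1$ to $N$. We begin with the error made in a single step.

\begin{lemma}\label{lem:step}
For $1\le k\le N$,
\begin{equation}\label{step}
\frac{\Delta_kX}{b(X_{t_{k-1}})}=\theta h\,g(X_{t_{k-1}})+\Delta_kB^H+r_k,
\end{equation}
where $\norm{r_k}_p\le Cp\,h^{2H}$ for all $p\ge1$.
\end{lemma}

\begin{proof}
By \eqref{lamperti}, equality \eqref{step} holds with
$$
r_k=\bigg(\frac{\Delta_kX}{b(X_{t_{k-1}})}-\Delta_kF(X)\bigg)
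+\theta\int_{t_{k-1}}^{t_k}\big(g(X_u)-g(X_{t_{k-1}})\big)\,du .
$$
Using \eqref{taylor}, the Lipschitz property of $g$, and then \eqref{incr}, we get
$$
\norm{r_k}_p\le C\norm{\Delta_kX}_{2p}^2+C\int_{t_{k-1}}^{t_k}\norm{X_u-X_{t_{k-1}}}_p\,du
\le Cp\,h^{2H}+C\sqrt p\,h^{1+H}.
$$
Since $h\le1$, we have $h^{1+H}\le h^{2H}$.
\end{proof}

With $\lambda=1/2-H$, the first estimator of \cite{MRSS} is
$$
\hat\theta_n^{(1)}=
\frac{\sum_k t_k^\lambda(2^n-t_k)^\lambda\,\Delta_kX/b(X_{t_{k-1}})}
{h\sum_k t_k^\lambda(2^n-t_k)^\lambda\,g(X_{t_{k-1}})}.
$$

\begin{theorem}\label{thm:1}
Assume {\rm(A)--(D)}. Then
\begin{equation}\label{Lp}
\big\lVert\hat\theta_n^{(1)}-\theta\big\rVert_p\le Cp\,2^{-\tau n},\qquad n\ge1,\ p\ge1 .
\end{equation}
For every $\mu>1$ there is a random variable $\eta$ with moments of all orders such that, almost surely,
\begin{equation}\label{as}
\big|\hat\theta_n^{(1)}-\theta\big|\le\eta\,n^\mu2^{-\tau n},\qquad n\ge1 .
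\end{equation}
In particular, $\hat\theta_n^{(1)}\to\theta$ almost surely, and \eqref{original} holds for all $\beta\in(1/2,H)$ and $\gamma>1/2$.
\end{theorem}

\begin{proof}
Let $u_k=t_k/2^n=k/(N+1)$. After cancelling a common factor, the weights in $\hat\theta_n^{(1)}$ become
$$
w_k=u_k^\lambda(1-u_k)^\lambda=\Big(\frac1{u_k}+\frac1{1-u_k}\Big)^{H-1/2}.
$$
We need only two facts about them:
\begin{equation}\label{weights}
w_k\ge1,\qquad \sum_kw_k^2\le CN .
\end{equation}
The first is clear. For the second, note that $x^{2H-1}$ is subadditive and $u^{1-2H}$ is decreasing, so that
$$
\sum_kw_k^2\le\sum_k\big(u_k^{1-2H}+(1-u_k)^{1-2H}\big)\le2(N+1)\int_0^1u^{1-2H}\,du=\frac{N+1}{1-H}.
$$

Multiply \eqref{step} by $w_k$ and sum over $k$. This gives
$$
\hat\theta_n^{(1)}-\theta=\frac{\sum_kw_k\Delta_kB^H+\sum_kw_kr_k}{h\sum_kw_k\,g(X_{t_{k-1}})}.
$$
Because $g$ has constant sign, the denominator is at least $(M/K)\,h\sum_kw_k$ in absolute value. By \eqref{weights}, we have $h\sum_kw_k\ge T$. The first sum in the numerator is centered Gaussian, with standard deviation at most $CT^H$ by Lemma~\ref{lem:fbm} and \eqref{weights}. Minkowski's inequality and Lemma~\ref{lem:step} now give
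$$
\big\lVert\hat\theta_n^{(1)}-\theta\big\rVert_p
\le\frac{C\sqrt p\,T^H}{T}+\frac{C\sum_kw_k\norm{r_k}_p}{h\sum_kw_k}
\le Cp\,\big(T^{H-1}+h^{2H-1}\big),
$$
which proves \eqref{Lp}.

Finally, set
$$
\eta=\sum_{n\ge1}n^{-\mu}\,2^{\tau n}\big|\hat\theta_n^{(1)}-\theta\big| .
$$
Each term is at most the whole sum, and this is \eqref{as}. By \eqref{Lp},
\begin{equation}\label{eta}
\norm{\eta}_p\le Cp\sum_{n\ge1}n^{-\mu}<\infty,\qquad p\ge1 .
\end{equation}
To obtain \eqref{original}, take $\mu=\kappa+\gamma>2\gamma>1$ and note that $\tau\ge\rho>0$.
\end{proof}

The second estimator of \cite{MRSS} has no weights:
$$
\hat\theta_n^{(2)}=\frac{\sum_k\Delta_kX/b(X_{t_{k-1}})}{h\sum_kg(X_{t_{k-1}})}.
$$
The following statement contains \cite[Theorem 4]{MRSS}.

\begin{theorem}\label{thm:2}
Theorem~\ref{thm:1} remains true with $\hat\theta_n^{(2)}$ in place of $\hat\theta_n^{(1)}$.
\end{theorem}

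\begin{proof}
The preceding proof used the weights only through \eqref{weights}, which holds for $w_k=1$.
\end{proof}

\begin{remark}\label{rem:exp}
In both theorems $\eta$ has an exponential moment. Indeed, write \eqref{eta} as $\norm{\eta}_p\le Ap$. Since $j^j\le e^jj!$, we get $\ex{e^{x\eta}}\le\sum_{j\ge0}(eAx)^j<\infty$ for $0<x<(eA)^{-1}$.
\end{remark}

\section{Example}\label{sec:example}

Simulations of both estimators can be found in \cite[Section 3]{MRSS}. Here we look at a case where the law of the error is explicit. If $a=b=1$, then
$$
\hat\theta_n^{(2)}-\theta=B^H_T/T
$$
is centered Gaussian with standard deviation $T^{H-1}\ge2^{-(1-H)n}$. So no exponent larger than $1-H$ is possible in Theorem~\ref{thm:2}. In particular, $\tau$ is optimal there when $H\ge2/3$. We make no claim of optimality for $H<2/3$.

The example also bears on \cite[Remark 1]{MRSS}. That remark announces \eqref{as} for both estimators with $\mu=1/2+\gamma(1+1/H)$, a value covered by Theorems~\ref{thm:1} and~\ref{thm:2}. In the arXiv version it further asserts that $\ex{\exp(x\eta^{1+1/H})}<\infty$ for small $x>0$. This cannot hold as printed: in the example $\eta$ dominates the modulus of a non-degenerate Gaussian variable, while $1+1/H>2$. Remark~\ref{rem:exp} above shows that the assertion is true with the power $1$ in place of $1+1/H$.

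\end{document}
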